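\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{\bs{A}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bze}{\bs{\zeta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\mathrm{T}}

\begin{document}

\title{The Reliability Function of Message-Passing for Compressed Sensing with Sublinear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
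A binary signal with $k=o(N)$ ones among $N$ positions is observed through $M\sim\delta k\log(N/k)$ noisy Gaussian measurements. Above a known threshold on $\delta$, approximate message-passing recovers the signal with high probability. This paper asks how small the probability of failure can be made by redesigning the denoiser or any other part of the algorithm. The optimal exponent is found in closed form for every $\delta$, noise variance, and distortion level in $(0,1)$. The direct theorem shows that a descent algorithm with a separable denoiser approaches this exponent in a bounded number of iterations. The converse theorem shows that no estimator using $o(M)$ adaptive matrix-vector products has a larger exponent, even with unlimited computation between the products. A consequence is an error floor that no denoiser removes. For $\delta>2$ and sufficiently small noise, the best square error in this class has the finite exponent $(\delta/2)\log(\delta/2)-\delta/2+1$, whereas the exponent of maximum likelihood estimation is infinite.
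\end{abstract}

\section{Introduction}
\subsection{Motivation}
\IEEEPARstart{C}{onsider} the recovery of a signal vector $\bx\in\{0,1\}^{N}$ from the measurements
\begin{equation}\label{model}
\by=k^{-1/2}\bA\bx+\bw,\qquad \bw\sim\mathcal{N}(\bs{0},\sigma^{2}\bs{I}_{M}).
\end{equation}
The support $\cS$ of $\bx$ is a uniformly random set of size $k$, the elements of $\bA\in\mathbb{R}^{M\times N}$ are independent standard Gaussian variables, and $\bx$, $\bA$, and $\bw$ are independent. Write $L=\log(N/k)$. In this paper the \emph{sublinear sparsity limit} means $k\to\infty$, $N/k\to\infty$, and $M/(kL)\to\delta\in(0,\infty)$. The noise variance $\sigma^{2}>0$ may depend on $N$. It is assumed to have a finite limit, which may be zero.

Approximate message-passing (AMP) with a separable Bayesian denoiser has vanishing square error for $\delta>\delta_{\mathrm{AMP}}=2(1+\sigma^{2})$~\cite{Takeuchi25}. This threshold exceeds the information-theoretic one~\cite{Reeves20}. Takeuchi~\cite{Takeuchi26} examined whether the denoiser leaves room for improvement. That work analyzed denoising with Gallager's bound~\cite{Gallager68} and proposed a non-separable denoiser, which was more accurate than the separable one in simulations at high signal-to-noise ratio (SNR). Inside AMP, however, the gain disappeared, even at an SNR of 40~dB. The loss was attributed to finite size effects.

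A natural measure of such effects above the threshold is the rate at which the failure probability decays with the system size. This suggests the following question: \emph{What is the best error exponent that message-passing can have, when the denoisers and all other design choices are free?} To make the question precise, we restrict only the access to the sensing matrix.

\begin{definition}
A \emph{$T$-product estimator} receives $\by$ and requests at most $T$ products of the form $\bA\bs{q}$ or $\bA^{\tr}\bu$. Each request, and the output $\hat{\bx}\in\mathbb{R}^{N}$, is an arbitrary measurable function of $\by$, the earlier answers, and independent randomness.
\end{definition}

This class contains AMP with any denoisers, whether or not they are separable, continuous, or efficiently computable. It also allows damping, memory, restarts, and conjugate gradient steps. For a distortion level $D\in(0,1)$, we study the failure probability
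\begin{equation}
P_{\mathrm{e}}(D)=\PP\left(k^{-1}\|\hat{\bx}-\bx\|^{2}\geq D\right).
\end{equation}

Existing large deviation results treat particular algorithms. For sparse superposition codes of length $n$, Joseph and Barron~\cite{Joseph14} proved that the error probability of an iterative decoder is exponentially small in $n/\log n$. Rush and Venkataramanan~\cite{Rush19} obtained a bound for AMP that is exponentially small in $n/(\log n)^{2t}$, with $t$ the number of iterations. For linear sparsity, exponential bounds and rate functions were derived for AMP~\cite{Rush18} and for $\ell_{1}$ minimization~\cite{Donoho10,Stojnic16}.

Existing converse results for classes of algorithms treat typical behavior. Celentano, Montanari, and Wu~\cite{Celentano20} identified the smallest asymptotic error of first-order methods with a fixed number of iterations in proportional dimensions. Simchowitz, El Alaoui, and Recht~\cite{Simchowitz18} proved lower bounds on the number of matrix-vector products for principal component analysis. Bandeira \emph{et al.}~\cite{Bandeira22} found the low-degree detection threshold in sparse regression. To our knowledge, the optimal error exponent over a class of iterative algorithms has not previously been determined for (\ref{model}).

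\subsection{Contributions}
The results are a direct theorem, a matching converse theorem, and an error floor for the square error. For $f\in(0,1]$, define
\begin{equation}\label{I_def}
I(f)=\max_{\rho\geq0}\left\{\frac{\delta}{2}\log\left(1+\frac{\rho f}{f+(1+\rho)\sigma^{2}}\right)-\rho f\right\},
\qquad E(D)=\min\{I(D),I(1)\}.
\end{equation}
In the theorems, these functions are evaluated at the limit of $\sigma^{2}$. Proposition~\ref{prop_I} gives the maximum in closed form.

\begin{theorem}[Achievability]\label{th_direct}
Fix $D\in(0,1)$ and $\xi>0$. The parameters of the algorithm in Section~\ref{sec_algorithm}, including its maximum number of iterations, can be chosen independently of $N$ so that
\begin{equation}
\liminf\,-\frac{1}{kL}\log P_{\mathrm{e}}(D)\geq E(D)-\xi
\end{equation}
in the sublinear sparsity limit.
\end{theorem}

The algorithm uses two products per iteration and has complexity $\mathcal{O}(MN)$. Its denoiser is element-wise and piecewise linear. The next theorem shows that no other denoiser gives a larger exponent.

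\begin{theorem}[Converse]\label{th_converse}
Fix $D\in(0,1)$ and suppose that $T\geq1$ satisfies
\begin{equation}\label{T_condition}
T\log(2+\sigma^{-2})=o(M).
\end{equation}
Then every sequence of $T$-product estimators satisfies
\begin{equation}
\limsup\,-\frac{1}{kL}\log P_{\mathrm{e}}(D)\leq E(D)
\end{equation}
in the sublinear sparsity limit.
\end{theorem}

For fixed $\sigma^{2}$, the condition~(\ref{T_condition}) is $T=o(M)$. This is the natural range, since $M$ products reveal the whole matrix. Some dependence on $\sigma^{2}$ is unavoidable, since one row of $\bA$ determines $\bx$ almost surely when there is no noise.

We therefore call $E(D)$ the reliability function of message-passing. It is positive exactly when $\delta>\delta_{\mathrm{AMP}}$. The quantity $I(f)$ is the cost of the event that a decoder stalls while $fk$ ones remain undetected. The cheapest way to fail is to stall at the beginning, $f=1$, or just before the target, $f=D$.

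The formula resembles a random coding exponent. At the SNR $s=f/\sigma^{2}$, it replaces Gallager's function for Gaussian inputs by a smaller one:
\[
\frac{\rho}{2}\log\left(1+\frac{s}{1+\rho}\right)\quad\longrightarrow\quad
\frac{1}{2}\log\left(1+\frac{\rho s}{1+\rho+s}\right).
\]
For fixed $\sigma^{2}$ and $\delta>\delta_{\mathrm{AMP}}$, the ratio $I(D)/D$ tends to $\{\sqrt{\delta/(2\sigma^{2})}-1\}^{2}$ as $D\to0$. This is the denoising exponent $E_{1,0}^{(2)}$ of \cite{Takeuchi26} at the noise parameter $\sigma^{2}/\delta$. The branch $I(1)$ behaves differently: It stays bounded as the noise vanishes. It thus produces a floor in the square error $k^{-1}\mathbb{E}[\|\hat{\bx}-\bx\|^{2}]$.

\begin{theorem}[Error Floor]\label{th_floor}
Suppose $\delta>2$ and $k\sigma^{2}\to0$. Let $E_{\mathrm{fl}}=(\delta/2)\log(\delta/2)-\delta/2+1$.
\begin{enumerate}
\item Under (\ref{T_condition}), every $T$-product estimator has square error at least $e^{-\{E_{\mathrm{fl}}+o(1)\}kL}$.
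\item For every $\xi>0$, a polynomial-time estimator with $\mathcal{O}(\log k)$ products has square error at most $e^{-(E_{\mathrm{fl}}-\xi)kL}$ for large $N$.
\item For every constant $a$, the maximum likelihood (ML) estimator has square error at most $e^{-akL}$ for large $N$.
\end{enumerate}
\end{theorem}

The estimator in the second statement satisfies (\ref{T_condition}) whenever $\sigma^{-2}$ is at most polynomial in $k$. Hence message-passing remains less reliable than ML estimation in the region where both succeed, and the choice of denoiser cannot close the gap. This agrees qualitatively with the experiment in \cite{Takeuchi26}. Being asymptotic, it is not a numerical prediction for the small value $k=16$ used there.

\subsection{Organization}
Section~\ref{sec2} defines the algorithm and proves Theorem~\ref{th_direct}. Section~\ref{sec3} proves Theorem~\ref{th_converse}. Section~\ref{sec4} compares the reliability function with ML estimation and proves Theorem~\ref{th_floor}. Section~\ref{sec5} lists the remaining questions. The proofs of the lemmas are collected in the appendices.

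\subsection{Notation}
The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\|\cdot\|_{\mathrm{F}}$ is the Frobenius norm. For an index set $\cJ$, the subvector of $\bz$ and the column submatrix of $\bA$ are $\bz_{\cJ}$ and $\bA_{\cJ}$, and $\bs{1}_{\cJ}$ is the indicator vector. The orthogonal projections onto a subspace $\cV$ and its complement are $\bP_{\cV}$ and $\bP_{\cV}^{\perp}$. We write $a_{+}=\max\{a,0\}$, and $Q$ is the standard Gaussian tail function. Throughout,
\begin{equation}
\tau=\sqrt{2L},\qquad b=\frac{M}{2kL}=\frac{M}{\tau^{2}k},\qquad c=1+\sigma^{2},\qquad \varphi(s)=s-1-\log s.
\end{equation}
In the proofs, $N$ is large, and $I$ and $E$ are evaluated at $\delta=2b$ and the current $\sigma^{2}$. By continuity this changes them by $o(1)$. Constants may depend on $\delta$ and on the limit of $\sigma^{2}$, but not on $N$.

Two standard bounds are used repeatedly. For a chi-square variable $X\sim\chi_{M}^{2}$,
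\begin{equation}\label{chi}
\PP(X\geq sM)\leq e^{-M\varphi(s)/2}\quad(s\geq1),\qquad
\PP(X\leq sM)\leq e^{-M\varphi(s)/2}\quad(0<s\leq1).
\end{equation}
These exponents are exact by Cram\'er's theorem. For an $M\times n$ standard Gaussian matrix $\bs{G}$ and $s\geq0$, we have~\cite{Davidson01}
\begin{equation}\label{opnorm}
\PP\left(\|\bs{G}\|>\sqrt{M}+\sqrt{n}+s\right)\leq e^{-s^{2}/2}.
\end{equation}
We also use $\binom{N}{n}\leq(eN/n)^{n}\leq e^{nL+k}$.

\section{Direct Part}\label{sec2}
\subsection{Algorithm}\label{sec_algorithm}
The parameters are $\epsilon,\eta,R_{0}\in(0,1)$ and an integer $T_{0}$. For $\bz\in\mathbb{R}^{N}$, let $\bs{r}(\bz)=\by-k^{-1/2}\bA\bz$ and
\begin{equation}
R(\bz)=\frac{\|\bs{r}(\bz)\|}{\tau\sqrt{k}},\qquad
\bu(\bz)=\frac{\bs{r}(\bz)}{\tau\sqrt{k}\max\{R(\bz),R_{0}\}},\qquad
\bze(\bz)=\frac{\bA^{\tr}\bu(\bz)}{\tau}.
\end{equation}
Starting from $\bz^{0}=\bs{0}$, iterate
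\begin{equation}\label{iteration}
\bz^{t+1}=\Pi\left(\bz^{t}+\eta_{t}\{\bze(\bz^{t})+\bz^{t}-(1+\epsilon)\bs{1}\}\right),\qquad \eta_{t}=\frac{\eta}{t+1},
\end{equation}
where $\Pi$ clips each element to $[0,1]$. Output $\hat{\bx}=\bz^{t+1}$ as soon as
\begin{equation}\label{stop}
\|\bz^{t+1}-\bz^{t}\|\leq\epsilon\eta_{t}\sqrt{k}/3
\end{equation}
or $t+1=T_{0}$ holds.

The recursion is projected gradient descent on $[0,1]^{N}$ for the non-negative function
\begin{equation}\label{objective}
\Phi(\bz)=H(R(\bz))+\frac{1}{k}\left\{(1+\epsilon)\bs{1}^{\tr}\bz-\frac{\|\bz\|^{2}}{2}\right\},
\end{equation}
with $H(R)=R$ for $R\geq R_{0}$ and $H(R)=(R^{2}+R_{0}^{2})/(2R_{0})$ otherwise. Indeed, $-k\nabla\Phi(\bz)=\bze(\bz)+\bz-(1+\epsilon)\bs{1}$. Up to smoothing, (\ref{objective}) combines the square-root loss~\cite{Belloni11,Sun12} with Zhang's minimax concave penalty~\cite{Zhang10}. As in Loh and Wainwright~\cite{Loh15}, we control all stationary points that the algorithm could reach. The new point is that this particular concavity makes every bad stationary point as unlikely as the converse permits.

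\subsection{Proof of Theorem~\ref{th_direct}}
We first record the properties of $I$. Let $\mu_{f}$ be the positive root of
\begin{equation}\label{mu}
\sigma^{2}\mu^{2}+f\mu=b.
\end{equation}

\begin{proposition}\label{prop_I}
If $b\leq f+\sigma^{2}$, the maximum in (\ref{I_def}) is attained at $\rho=0$ and $I(f)=0$. Otherwise it is attained at $\rho=\mu_{f}-1>0$, and
\begin{equation}\label{I_closed}
I(f)=f(1-\mu_{f})+b\log\frac{\mu_{f}^{2}(f+\sigma^{2})}{b}>0.
\end{equation}
If $b>c$, then $I(f)\geq E(D)$ for all $f\in[D,1]$, and
\begin{equation}\label{I_upper}
I(1)\leq c-b+b\log(b/c)\leq b\varphi(b/c).
\end{equation}
\end{proposition}
\begin{IEEEproof}
With $\mu=1+\rho$, the function to be maximized is $b\log\{\mu(f+\sigma^{2})/(f+\mu\sigma^{2})\}-(\mu-1)f$. Its derivative $bf/(\sigma^{2}\mu^{2}+f\mu)-f$ is decreasing. This gives the first two statements.

For $b>c$, the envelope theorem and (\ref{mu}) yield
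\[
I'(f)=\frac{b}{f+\sigma^{2}}-2\mu_{f}+1=\frac{(\mu_{f}-1)\{\sigma^{2}(\mu_{f}-1)-f\}}{f+\sigma^{2}}.
\]
Since $\mu_{f}$ decreases in $f$, the sign can change only from positive to negative. Thus $I$ is minimized over $[D,1]$ at an endpoint. Finally, $1+(1+\rho)\sigma^{2}\geq c$ gives $I(1)\leq\max_{\rho}\{b\log(1+\rho/c)-\rho\}=c-b+b\log(b/c)$. The last inequality in (\ref{I_upper}) is $2\log s\leq s-1/s$ for $s=b/c>1$.
\end{IEEEproof}

If the limit of $b-c$ is not positive, the limiting $E(D)$ is zero and there is nothing to prove. We assume the opposite in the rest of this section and in Appendices~\ref{app_descent}--\ref{app_cost}.

For an integer $C\geq1$, let $\cG$ be the event that
\begin{equation}\label{good}
\max_{|\cJ|\leq Ck}\|\bA_{\cJ}\|\leq(1+\epsilon)\tau\sqrt{Ck},\qquad
\|\bw\|\leq\sigma\tau\sqrt{Ck},\qquad R(\bs{0})\leq b.
\end{equation}
Fix a constant $\bar{E}>I(1)$. Apply (\ref{opnorm}) with $s=\tau\sqrt{(C+\bar{E}+1)k}$ and a union bound over the sets of size $Ck$. The first condition then fails with probability at most $e^{-\bar{E}kL}$, provided that
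\[
\sqrt{b}+\sqrt{C}/\tau+\sqrt{C+\bar{E}+1}\leq(1+\epsilon)\sqrt{C}.
\]
This holds for a large constant $C=C(\epsilon)$ and large $N$. For large $C$, the second condition also fails with probability at most $e^{-\bar{E}kL}$. The third fails only when $\|\by\|^{2}/c\sim\chi_{M}^{2}$ exceeds $Mb/c$. By (\ref{chi}) and (\ref{I_upper}),
\begin{equation}\label{good_prob}
\PP(\cG^{\mathrm{c}})\leq3e^{-I(1)kL}.
\end{equation}

For $\bz\in[0,1]^{N}$, let $\cF=\{i\notin\cS:z_{i}>0\}$ be its set of false positions and $\cJ=\cS\cup\cF$. Put
\begin{equation}
\bh=\bx-\bz,\qquad f=\frac{\|\bh\|^{2}}{k},\qquad \ell=\frac{1}{k}\sum_{i\in\cF}z_{i},\qquad
W=\frac{\bw^{\tr}\bu(\bz)}{\sigma\tau\sqrt{k}}.
\end{equation}
The argument $\bz$ of $R$ and $\bze$ is omitted when it is clear.

\begin{lemma}\label{lem_descent}
Let $\eta=R_{0}/(8C)$, and choose $T_{0}$ with $\sum_{t<T_{0}}\epsilon^{2}\eta_{t}/18>\delta$. On $\cG$, the output $\bz=\hat{\bx}$ satisfies $|\cF|\leq T_{0}Ck$,
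\begin{equation}\label{level}
R+\ell+\frac{1-f}{2}\leq b,
\end{equation}
and
\begin{equation}\label{stationary}
\zeta_{i}=1-z_{i}+\nu_{i}+\epsilon+d_{i}\quad(i\in\cJ),\qquad \sum_{i\in\cJ}d_{i}^{2}\leq\epsilon^{2}k,
\end{equation}
where $\nu_{i}\leq0$ if $z_{i}=0$, $\nu_{i}\geq0$ if $z_{i}=1$, and $\nu_{i}=0$ otherwise.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_descent}.
\end{IEEEproof}

We measure how atypical a point is by the cost
\begin{equation}\label{cost}
K(\bz)=\frac{\|\bze_{\cJ}\|^{2}}{k}+W^{2}-2b\log\max\{R,R_{0}\}+b\log\{b(f+\sigma^{2})\}-b-\frac{|\cF|}{k}.
\end{equation}
The last term accounts for the number of choices of $\cF$. The other terms come from the Gaussian rate function of the residual and its correlations with the columns of $\bA_{\cJ}$ and with $\bw$. The first of the next two lemmas says that a large cost is unlikely. The second, which is deterministic, says that a bad output has a large cost.

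\begin{lemma}\label{lem_uniform}
Fix constants $a$ and $C'$. The probability that $\cG$ occurs and some $\bz\in[0,1]^{N}$ has $|\cF|\leq C'k$, $f\geq D$, and $K(\bz)\geq a$ is at most $e^{-\{a-o(1)\}kL}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_uniform}.
\end{IEEEproof}

\begin{lemma}\label{lem_cost}
There is a constant $R_{0}\in(0,1)$, independent of $\epsilon$, such that every $\bz\in[0,1]^{N}$ satisfying (\ref{level}), (\ref{stationary}), and $f\geq D$ has $K(\bz)\geq E(D)-5b\epsilon/D$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_cost}.
\end{IEEEproof}

Choose the parameters in the following order: $R_{0}$ from Lemma~\ref{lem_cost}, $\epsilon$ with $5\delta\epsilon/D<\xi$, $C$ as above, and $\eta$ and $T_{0}$ from Lemma~\ref{lem_descent}. If $\cG$ occurs and the algorithm fails, its output is a point of the kind described in Lemma~\ref{lem_uniform}, with $C'=T_{0}C$ and $a$ equal to the limit of $E(D)-\xi$. Together with (\ref{good_prob}), this proves Theorem~\ref{th_direct}.

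\section{Converse Part}\label{sec3}
\subsection{Proof Overview}
The proof has three steps. The first shows that all $T$-product estimators fail when $\|\by\|$ is small. In that case the answers to the products can be imitated, at a small cost in probability, from a single observation of $\bx$ over an additive white Gaussian noise (AWGN) channel that is too noisy for recovery. The second step changes the measure, as in the sphere-packing argument for channel coding~\cite{Csiszar11}, and gives the bound $I(1)$. The third step reveals part of the support to the estimator and gives the bound $I(D)$.

\subsection{Weak Measurements}
We need a converse for the AWGN channel that has an exponential bound and allows a subspace as the output. Its threshold $s=\tau$ is the one in \cite{Takeuchi26}.

\begin{lemma}\label{lem_AWGN}
Fix $\theta,\alpha\in(0,1)$ and let $n=o(kL)$. Let $\bs{v}=s\bx+\bs{\omega}$, with $0\leq s\leq\theta\tau$ and independent $\bs{\omega}\sim\mathcal{N}(\bs{0},\bs{I}_{N})$. Suppose that a subspace $\cV$ of dimension at most $n$ is computed from $\bs{v}$ and independent randomness. Then, uniformly in $s$ and in the rule for $\cV$,
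\begin{equation}
\PP\left(\|\bP_{\cV}\bx\|^{2}>\alpha k\right)\leq\exp\left[-\left\{\frac{\alpha(1-\theta)^{2}}{16}-o(1)\right\}kL\right].
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_AWGN}.
\end{IEEEproof}

Since $\|\bx\|^{2}=k$, the vector $\by\sim\mathcal{N}(\bs{0},c\bs{I}_{M})$ is independent of $\bx$. Let $\PP_{\by}$ be the conditional law of $(\bx,\bA)$ given $\by$. Under this law $\bx$ is uniform, and
\begin{equation}\label{conditional}
\bA=\frac{\by\bx^{\tr}}{c\sqrt{k}}+\bar{\bA},
\end{equation}
where, given $\bx$, the rows of $\bar{\bA}$ are independent with law $\mathcal{N}(\bs{0},\bs{I}_{N}-\bx\bx^{\tr}/(ck))$.

\begin{lemma}\label{lem_hard}
Fix $\theta,D\in(0,1)$ and assume (\ref{T_condition}). Then $\PP_{\by}(\|\hat{\bx}-\bx\|^{2}\geq Dk)\to1$, uniformly over $0<\|\by\|\leq\theta c\tau\sqrt{k}$ and over all procedures that compute $\hat{\bx}$ from $T$ adaptive products.
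\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_hard}.
\end{IEEEproof}

The reason is a comparison of two orders. Until the requested vectors capture a fraction $\alpha$ of the signal energy, imitating the answers costs $\mathcal{O}(\alpha^{2})$ in the exponent. By Lemma~\ref{lem_AWGN}, capturing that fraction from the imitation costs a constant multiple of $\alpha$.

\subsection{Change of Measure}
\begin{IEEEproof}[Proof of Theorem~\ref{th_converse}]
We first prove the bound $I(1)$. Let $\rho$ be the maximizer in (\ref{I_def}) for $f=1$, and put $R_{*}=c+\sigma^{2}\rho$. Fix $\theta\in(0,1)$ and a vector with $0<\|\by\|\leq\theta R_{*}\tau\sqrt{k}$. Let $\mathcal{B}$ be the event that the estimator, run with this fixed input $\by$, fails. For $\tilde{\by}=(c/R_{*})\by$, Lemma~\ref{lem_hard} gives $\PP_{\tilde{\by}}(\mathcal{B})\geq1/2$ for large $N$.

By (\ref{conditional}), the laws $\PP_{\by}$ and $\PP_{\tilde{\by}}$ differ only in the mean of $\by^{\tr}\bA\bx/(\|\by\|\sqrt{k})$. This variable is Gaussian with variance $\sigma^{2}/c$ and is independent of $\bx$ and the remaining coordinates of $\bA$. The two means differ by at most $(R_{*}-c)\tau\sqrt{k}/c$. The Neyman--Pearson lemma therefore gives
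\[
\PP_{\by}(\mathcal{B})\geq Q\left(\sigma\rho\tau\sqrt{k/c}\right)=\exp\left[-\{\sigma^{2}\rho^{2}/c+o(1)\}kL\right].
\]
The admissible vectors $\by$ have probability $\PP(\chi_{M}^{2}\leq M\theta^{2}R_{*}^{2}/(bc))$. We integrate over them, use Cram\'er's theorem, and let $\theta\to1$ after $N\to\infty$. The exponent of $P_{\mathrm{e}}(D)$ is then at most the limit of
\begin{equation}\label{sp}
b\varphi\left(\min\left\{1,\frac{R_{*}^{2}}{bc}\right\}\right)+\frac{\sigma^{2}\rho^{2}}{c}.
\end{equation}

For $b\leq c$, we have $\rho=0$ and (\ref{sp}) equals $0=I(1)$. For $b>c$, write $\mu=\mu_{1}=1+\rho$. Then $R_{*}=1+\sigma^{2}\mu=b/\mu$ and $R_{*}^{2}/(bc)=R_{*}/(\mu c)<1$. Since $R_{*}^{2}+\sigma^{2}\rho^{2}=c(1+\sigma^{2}\mu^{2})$, the quantity (\ref{sp}) equals
\[
1+\sigma^{2}\mu^{2}-b+b\log\frac{\mu^{2}c}{b}=1-\mu+b\log\frac{\mu^{2}c}{b}=I(1).
\]

We next fix $f\in(D,1)$ and let $k'=\lceil fk\rceil$. Reveal a uniformly random subset $\cS'\subset\cS$ of size $k-k'$, together with $\bA_{\cS'}$. Given this information, $\sqrt{k/k'}(\by-k^{-1/2}\bA\bs{1}_{\cS'})$ follows (\ref{model}) with dimension $N-k+k'$, sparsity $k'$, and noise variance $\sigma^{2}k/k'$. Its limiting measurement ratio is $\delta/f$. A product with $\bA$ can be computed from one product with the remaining matrix. Hence the restriction of $\hat{\bx}$ to the complement of $\cS'$ is a $T$-product estimator for the smaller problem, and (\ref{T_condition}) still holds.

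Failure in the smaller problem at level $D/f<1$ implies failure in the original problem at level $D$. By the first part, the exponent of $P_{\mathrm{e}}(D)$ is at most $f$ times $I(1)$ evaluated at $(\delta/f,\sigma^{2}/f)$. By (\ref{I_def}), this product is $I(f)$. Letting $f\to D$ completes the proof.
\end{IEEEproof}

\section{Error Floor}\label{sec4}
\subsection{Comparison with Maximum Likelihood Estimation}
The ML estimator minimizes $\|\by-k^{-1/2}\bA\bx'\|$ over binary vectors $\bx'$ with $k$ ones. The usual union bound, as used for example in \cite{Wainwright09}, is enough for the comparison. There are at most $2^{k}\binom{N}{j}\leq e^{jL+2k}$ candidates with $\|\bx'-\bx\|^{2}=2j$. Each is preferred to $\bx$ with probability at most
\[
\mathbb{E}\left[e^{-\|\bA(\bx-\bx')\|^{2}/(8k\sigma^{2})}\right]=\left(1+\frac{j}{2k\sigma^{2}}\right)^{-M/2}.
\]
Thus
\begin{equation}\label{ML}
\PP\left(\|\hat{\bx}_{\mathrm{ML}}-\bx\|^{2}=2j\right)\leq e^{jL+2k}\left(1+\frac{j}{2k\sigma^{2}}\right)^{-M/2}.
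\end{equation}
By concavity in $j/k$, the exponent of $P_{\mathrm{e}}(D)$ for the ML estimator is at least
\begin{equation}\label{ML_exponent}
\min_{f\in\{D/2,1\}}\left\{\frac{\delta}{2}\log\left(1+\frac{f}{2\sigma^{2}}\right)-f\right\}.
\end{equation}
Table~\ref{table1} evaluates these formulas. In this example the reliability function gains little beyond 20~dB, while (\ref{ML_exponent}) keeps growing.

\begin{table}[t]
\centering
\caption{Exponents for $\delta=4$ and $D=0.1$}
\label{table1}
\begin{tabular}{|c|c|c|c|}
\hline
$1/\sigma^{2}$ & $I(D)$ & $E(D)=I(1)$ & ML lower bound (\ref{ML_exponent})\\
\hline
10 dB & 0.640 & 0.238 & 0.396\\
20 dB & 2.509 & 0.367 & 2.456\\
40 dB & 4.054 & 0.386 & 11.00\\
$\infty$ & 4.091 & 0.386 & $\infty$\\
\hline
\end{tabular}
\end{table}

\subsection{Proof of Theorem~\ref{th_floor}}
At $\sigma^{2}=0$ we have $I(f)=b\log(b/f)-b+f$, which decreases on $(0,1]$. Hence the limiting $E(D)$ equals $E_{\mathrm{fl}}$ for every $D$. The square error is at least $P_{\mathrm{e}}(1/2)/2$, so the first statement follows from Theorem~\ref{th_converse}. The third follows by summing (\ref{ML}) over $1\leq j\leq k$ and using $k\sigma^{2}\to0$. The second requires a step that removes the last errors.

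\begin{lemma}\label{lem_cleanup}
Suppose $\delta>2$ and $k\sigma^{2}\to0$. There are a constant $D\in(0,1)$, an event of probability at least $1-e^{-E_{\mathrm{fl}}kL}$, and a polynomial-time procedure with $\mathcal{O}(\log k)$ products that has the following properties. It always outputs a binary vector with $k$ ones. On that event, it maps every input $\bz$ with $\|\bz-\bx\|^{2}<Dk$ to $\bx$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_cleanup}.
\end{IEEEproof}

Apply this procedure to the output in Theorem~\ref{th_direct}, with $\xi/2$ in place of $\xi$. The result differs from $\bx$ with probability at most $e^{-\{E_{\mathrm{fl}}-\xi/2-o(1)\}kL}$. Its square error is at most twice this probability, which proves the second statement.

\section{Conclusions}\label{sec5}
For binary signals with sublinear sparsity, the best error exponent of estimators based on $o(M)$ matrix-vector products is $\min\{I(D),I(1)\}$. A separable denoiser suffices to approach it. The exponent saturates at high SNR, and this leaves an unbounded gap to ML estimation.

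Three limitations remain. The converse covers the product model and does not cover all polynomial-time algorithms. The direct theorem concerns the recursion (\ref{iteration}), so it is open whether AMP itself attains $E(D)$. Finally, the bound $T_{0}$ is independent of $N$ but grows rapidly as $\xi\to0$, and no attempt has been made to optimize it.

\appendices

\section{Proof of Lemma~\ref{lem_descent}}\label{app_descent}
Assume $\cG$. Since $\|\bu(\bz)\|\leq1$, the first condition in (\ref{good}) implies that fewer than $Ck$ elements of $\bze(\bz)$ exceed $1+\epsilon$, for every $\bz$. Only these positions can enter the support in one iteration. This gives $|\cF|\leq T_{0}Ck$.

Let $\cJ_{t}$ be the union of $\cS$ and the supports of $\bz^{0},\ldots,\bz^{t+1}$. Then $|\cJ_{t}|\leq2(t+1)Ck$. Splitting $\cJ_{t}$ into $2(t+1)$ sets of size at most $Ck$ yields $\|\bA_{\cJ_{t}}\|^{2}\leq8(t+1)C\tau^{2}k$. The vector $\bu(\bz)$ is the projection of $\bs{r}(\bz)/(R_{0}\tau\sqrt{k})$ onto the unit ball. For $\bz$ and $\bz'$ supported in $\cJ_{t}$, it follows that
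\begin{equation}\label{Lipschitz}
\|\bze_{\cJ_{t}}(\bz)-\bze_{\cJ_{t}}(\bz')\|\leq\frac{\|\bA_{\cJ_{t}}\|^{2}}{R_{0}\tau^{2}k}\|\bz-\bz'\|\leq\frac{\|\bz-\bz'\|}{\eta_{t}}.
\end{equation}

Put $\bs{\Delta}=\bz^{t+1}-\bz^{t}$. The projection in (\ref{iteration}) gives $k\nabla\Phi(\bz^{t})^{\tr}\bs{\Delta}\leq-\|\bs{\Delta}\|^{2}/\eta_{t}$. By (\ref{Lipschitz}) and the concavity of the penalty,
\[
k\Phi(\bz^{t+1})\leq k\Phi(\bz^{t})-\frac{\|\bs{\Delta}\|^{2}}{2\eta_{t}}.
\]
Thus $\Phi$ never increases, and it drops by more than $\epsilon^{2}\eta_{t}/18$ whenever (\ref{stop}) fails. We have $\Phi\geq0$ and $\Phi(\bs{0})\leq\max\{R(\bs{0}),R_{0}\}\leq b<\delta$. Hence (\ref{stop}) holds for some $t<T_{0}$, and the output $\bz=\bz^{t+1}$ satisfies $\Phi(\bz)\leq b$.

The quantity $z_{i}-z_{i}^{2}/2$ equals $(1-h_{i}^{2})/2$ on $\cS$ and $z_{i}-h_{i}^{2}/2$ on $\cF$. Its sum is therefore $k\{\ell+(1-f)/2\}$. Together with $H(R)\geq R$, this proves (\ref{level}).

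Write the argument of $\Pi$ in the last iteration as $\bz+\eta_{t}\bs{\nu}$. Then $\bs{\nu}$ has the stated signs, and the identity in (\ref{stationary}) holds with
\[
\bs{d}=\bs{\Delta}+\bs{\Delta}/\eta_{t}+\bze(\bz)-\bze(\bz^{t}).
\]
By (\ref{Lipschitz}) and (\ref{stop}), $\|\bs{d}_{\cJ}\|\leq3\|\bs{\Delta}\|/\eta_{t}\leq\epsilon\sqrt{k}$.

\section{Proof of Lemma~\ref{lem_uniform}}\label{app_uniform}
Condition on $\bx$. Fix a set $\cF$ disjoint from $\cS$, of size $n\leq C'k$. For $\bz\in[0,1]^{N}$ supported in $\cJ=\cS\cup\cF$, let $K_{\cF}(\bz)$ denote (\ref{cost}) with this fixed $\cF$.

First let $\bz$ be deterministic. The matrix $\bs{G}=[\bA_{\cJ},\bw/\sigma]$ is standard Gaussian, and $\bs{r}=\bs{G}\tilde{\bh}$ for $\tilde{\bh}=(\bh_{\cJ}/\sqrt{k},\sigma)$, which has squared norm $f+\sigma^{2}$. The restriction of $\bs{G}$ to the orthogonal complement of $\tilde{\bh}$ is independent of $\bs{r}$. Therefore
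\[
\frac{\|\bs{G}^{\tr}\bs{r}\|^{2}}{\|\bs{r}\|^{2}}=X+X',\qquad X=\frac{\|\bs{r}\|^{2}}{f+\sigma^{2}}\sim\chi_{M}^{2},\qquad X'\sim\chi_{k+n}^{2},
\]
with $X$ and $X'$ independent. The first two terms in (\ref{cost}) sum to $\|\bs{G}^{\tr}\bu\|^{2}/(2kL)\leq(X+X')/(2kL)$. Since $R^{2}/\{b(f+\sigma^{2})\}=X/M$, we obtain
\[
kL\,K_{\cF}(\bz)+nL\leq\frac{M}{2}\varphi\left(\frac{X}{M}\right)+\frac{X'}{2}.
\]
By (\ref{chi}), the first term on the right exceeds $s$ with probability at most $2e^{-s}$. For fixed $\lambda\in(0,1)$, the moment generating function of the right-hand side at $\lambda$ is thus at most $2(1-\lambda)^{-1-(k+n)/2}$. Markov's inequality gives, for every $a'$,
\begin{equation}\label{pointwise}
\PP(K_{\cF}(\bz)\geq a')\leq e^{-\lambda(a'k+n)L+\mathcal{O}(k)}.
\end{equation}

Next round $\bz_{\cJ}$ to a grid of constant mesh $\kappa$ in $[0,1]^{\cJ}$. The grid has $e^{\mathcal{O}(k)}$ points, and rounding moves $\bz$ by at most $\kappa\sqrt{(C'+1)k}$. On $\cG$ we have $\|\bs{G}\|=\mathcal{O}(\tau\sqrt{k})$. Hence $\bu$, $R$, $f$, $W$, and $\bze_{\cJ}/\sqrt{k}$ are bounded and change by $\mathcal{O}(\kappa)$. If $f\geq D$ and $\kappa$ is small, the arguments of both logarithms in (\ref{cost}) stay away from zero. Thus $K_{\cF}$ changes by at most $C''\kappa$, with $C''$ independent of $\kappa$ and $N$.

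Sum (\ref{pointwise}), with $a'=a-C''\kappa$, over the grid, over at most $e^{nL+k}$ sets $\cF$, and over $n\leq C'k$. Since $L\to\infty$, the probability in the lemma is at most
\[
\exp\left[-\left\{\lambda(a-C''\kappa)-(1-\lambda)C'-o(1)\right\}kL\right].
\]
Let $\kappa\to0$ and $\lambda\to1$ after $N\to\infty$.

\section{Proof of Lemma~\ref{lem_cost}}\label{app_cost}
\subsection{Use of Stationarity}
Let $\bar{\mu}=b/D>1$ and $\mu\in[0,\bar{\mu}]$. We claim that
\begin{equation}\label{quadratic}
\frac{\|\bze_{\cJ}\|^{2}-2\mu\bze^{\tr}\bh-|\cF|}{k}\geq(1-2\mu)f+2(\mu-1)\ell-(1-\mu)_{+}^{2}-5\bar{\mu}\epsilon.
\end{equation}
Write $s_{i}=\nu_{i}+\epsilon+d_{i}$. For $i\in\cS$, we have $\zeta_{i}=h_{i}+s_{i}$, $h_{i}\in[0,1]$, and $h_{i}\nu_{i}\leq0$. Moreover,
\[
\zeta_{i}^{2}-2\mu\zeta_{i}h_{i}=(1-2\mu)h_{i}^{2}+2(1-\mu)h_{i}s_{i}+s_{i}^{2}.
\]
The last two terms sum to at least $-(1-\mu)^{2}$ if $\mu<1$, and to at least $-2\bar{\mu}|\epsilon+d_{i}|$ if $\mu\geq1$. By (\ref{stationary}), $\sum_{i\in\cS}|\epsilon+d_{i}|\leq2\epsilon k$.

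For $i\in\cF$, we have $h_{i}=-z_{i}$, $\zeta_{i}=1-z_{i}+s_{i}$, and
\[
\zeta_{i}^{2}-2\mu\zeta_{i}h_{i}-1=(1-2\mu)h_{i}^{2}+2(\mu-1)z_{i}+2(1-z_{i}+\mu z_{i})s_{i}+s_{i}^{2}.
\]
Here $1-z_{i}+\mu z_{i}\in[0,\bar{\mu}]$, and $\nu_{i}\geq0$ gives $s_{i}\geq\epsilon+d_{i}\geq-d_{i}^{2}/(4\epsilon)$. The last two terms, summed over $\cF$, are therefore at least $-\bar{\mu}\epsilon k/2$. Adding the contributions of $\cS$ and $\cF$ proves (\ref{quadratic}).

Since $\bz\in[0,1]^{N}$, we have $f\leq1+\ell$. Thus (\ref{level}) implies $\ell\leq2b$. If $R<R_{0}$, then (\ref{quadratic}) with $\mu=0$ gives
\[
K(\bz)+5\bar{\mu}\epsilon\geq-5b-1-2b\log R_{0}+b\log(bD).
\]
Choose the constant $R_{0}$ so that the right-hand side is at least $I(1)$ for large $N$. This settles the case $R<R_{0}$.

From now on let $R\geq R_{0}$. Then $\bu=\bs{r}/\|\bs{r}\|$, and $\bs{r}=k^{-1/2}\bA\bh+\bw$ gives $R=\bze^{\tr}\bh/k+\sigma W$. Combining $W^{2}\geq2\mu\sigma W-\mu^{2}\sigma^{2}$ with (\ref{quadratic}), we get
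\[
K(\bz)+5\bar{\mu}\epsilon\geq f-2\ell+2\mu(R+\ell-f)-\mu^{2}\sigma^{2}-(1-\mu)_{+}^{2}-2b\log R+b\log\{b(f+\sigma^{2})\}-b.
\]
Define
\[
g=(f-1)_{+},\qquad f_{0}=f-g\in[D,1],\qquad Y=R+\ell-g.
\]
We have $Y\geq R$ because $g\leq\ell$. By (\ref{level}),
\begin{equation}\label{Yg}
Y\leq b-g/2.
\end{equation}
In particular, $b\log(Y/R)\geq b(Y-R)/Y\geq\ell-g$. It follows that $K(\bz)+5\bar{\mu}\epsilon\geq\Psi(\mu)$, where
\begin{equation}\label{Psi}
\Psi(\mu)=f_{0}-g+2\mu(Y-f_{0})-\mu^{2}\sigma^{2}-(1-\mu)_{+}^{2}-2b\log Y+b\log\{b(f_{0}+g+\sigma^{2})\}-b.
\end{equation}
It remains to find $\mu\in[0,\bar{\mu}]$ with $\Psi(\mu)\geq E(D)$.

\subsection{Moderate Errors}
Suppose $g\leq2(b-c)$, which includes every $f\leq1$. The inequality $\log(1+s)\geq2s/(2+s)$ for $s\geq0$ gives
\begin{equation}\label{g_bound}
b\log(1+g/c)\geq g.
\end{equation}
Since $g>0$ forces $f_{0}+\sigma^{2}=c$, replacing $g$ by zero in (\ref{Psi}) does not increase it. Take $\mu=\mu_{f_{0}}$, which lies in $(1,\bar{\mu}]$ by (\ref{mu}). The function $2\mu Y-2b\log Y$ is minimized at $Y=b/\mu$. Using (\ref{mu}) and Proposition~\ref{prop_I}, we obtain
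\[
\Psi(\mu)\geq f_{0}-2\mu f_{0}-\mu^{2}\sigma^{2}+b+b\log\frac{\mu^{2}(f_{0}+\sigma^{2})}{b}=I(f_{0})\geq E(D).
\]

\subsection{Large Errors}
Suppose $g>2(b-c)$. Then $f_{0}=1$, and (\ref{Yg}) gives $0<Y\leq Y_{1}<c$ for $Y_{1}=b-g/2$. Taking $\mu=Y/c<1$ yields
\[
\Psi(\mu)=\frac{Y^{2}}{c}-2b\log Y+b\log\{b(c+g)\}-b-g.
\]
This expression decreases in $Y\in(0,c]$. Hence $\Psi(\mu)\geq\psi(Y_{1})$, where
\[
\psi(s)=\frac{s^{2}}{c}-2b\log s+b\log\{b(c+2b-2s)\}-3b+2s.
\]
For $s\in(0,c]$, the inequality between the arithmetic and harmonic means, together with $b>c$, gives
\[
\frac{b}{s}+\frac{b}{c+2b-2s}\geq\frac{4b}{2b+c-s}\geq\frac{4c}{3c-s}\geq1+\frac{s}{c}.
\]
The last step is equivalent to $(c-s)^{2}\geq0$. This chain says that $\psi'(s)\leq0$. By (\ref{g_bound}) at $g=2(b-c)$ and by (\ref{I_upper}),
\[
\Psi(\mu)\geq\psi(c)\geq c-b+b\log(b/c)\geq I(1)\geq E(D).
\]

\section{Proof of Lemma~\ref{lem_AWGN}}\label{app_AWGN}
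Choose a $1/2$-net of the unit sphere of $\cV$ with at most $5^{n}$ points. To each point $\bs{q}$ associate the list $\cJ=\{i:q_{i}>\sqrt{\alpha/k}/4\}$, which has at most $16k/\alpha$ elements. If $\|\bP_{\cV}\bx\|^{2}>\alpha k$, then some point satisfies
\[
\frac{\sqrt{\alpha k}}{2}\leq\bs{q}^{\tr}\bx\leq\sqrt{|\cJ\cap\cS|}+\frac{\sqrt{\alpha k}}{4}.
\]
Its list contains at least $k_{1}=\lceil\alpha k/16\rceil$ elements of $\cS$. Since $5^{n}=e^{o(kL)}$, it suffices to bound this probability for one list computed from $\bs{v}$ and independent randomness.

Let $\cS_{1}$ be a uniformly random subset of $\cS$ of size $k_{1}$. Then $\PP(|\cJ\cap\cS|\geq k_{1})\leq2^{k}\PP(\cS_{1}\subset\cJ)$. Let $\PP'$ be the law under which $\bs{v}=s\bs{1}_{\cS\setminus\cS_{1}}+\bs{\omega}$. Under $\PP'$, given $\cS\setminus\cS_{1}$ and $\cJ$, the set $\cS_{1}$ is uniform among the $k_{1}$-subsets of $N-k+k_{1}$ positions. Thus
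\[
\PP'(\cS_{1}\subset\cJ)\leq\left\{\frac{16k}{\alpha(N-k)}\right\}^{k_{1}}=e^{-k_{1}L+\mathcal{O}(k)}.
\]

The likelihood ratio $d\PP/d\PP'$ is $\exp(s\sum_{i\in\cS_{1}}v_{i}-k_{1}s^{2}/2)$. On the event $\sum_{i\in\cS_{1}}v_{i}\leq k_{1}\tau$, it is at most $\exp\{k_{1}L-k_{1}(\tau-s)^{2}/2\}$. The complementary event has $\PP$-probability at most $\exp\{-k_{1}(\tau-s)^{2}/2\}$. Therefore
\[
\PP(\cS_{1}\subset\cJ)\leq e^{-k_{1}(\tau-s)^{2}/2+\mathcal{O}(k)}\leq e^{-\alpha(1-\theta)^{2}kL/16+\mathcal{O}(k)},
\]
which proves the lemma.

\section{Proof of Lemma~\ref{lem_hard}}\label{app_hard}
\subsection{Canonical Form}
We may fix the private randomness of the procedure. Add $\bA\hat{\bx}$ as a final request, so that there are $n=T+1$ requests. We answer them in a way that reveals at least as much as was asked. After step $j$ there are subspaces $\cU_{j}\subset\mathbb{R}^{M}$ and $\cV_{j}\subset\mathbb{R}^{N}$ such that $\by\in\cU_{j}$, $\bA\cV_{j}\subset\cU_{j}$, and the answers so far determine $\bP_{\cU_{j}}\bA$.
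\begin{itemize}
\item In step $0$, put $\bu_{0}=\by/\|\by\|$ and $\cV_{0}=\{\bs{0}\}$.
\item In a \emph{row step}, the procedure chooses a unit vector $\bu_{j}\perp\cU_{j-1}$. Put $\cV_{j}=\cV_{j-1}$.
\item In a \emph{column step}, it chooses a unit vector $\bs{q}_{j}\perp\cV_{j-1}$ and receives $\bs{p}_{j}=\bP_{\cU_{j-1}}^{\perp}\bA\bs{q}_{j}$. Put $\bu_{j}=\bs{p}_{j}/\|\bs{p}_{j}\|$ and $\cV_{j}=\cV_{j-1}+\mathbb{R}\bs{q}_{j}$.
\end{itemize}
Every step ends by revealing $\bs{v}_{j}=\bP_{\cV_{j}}^{\perp}\bA^{\tr}\bu_{j}$ and setting $\cU_{j}=\mathrm{span}\{\bu_{0},\ldots,\bu_{j}\}$.

Any product can be computed after one such step, in which the chosen vector is the normalized new component of the request. If that component vanishes, any admissible vector is used. Note that $\cV_{j}$ is determined by the answers before step $j$.

Let $\alpha_{j}=\|\bP_{\cV_{j}}\bx\|^{2}/k$. Since $\hat{\bx}\in\cV_{n}$, we have $\|\hat{\bx}-\bx\|^{2}\geq(1-\alpha_{n})k$. Put $\theta_{1}=(1+\theta)/2$, and choose a constant $\alpha>0$ such that, for large $N$,
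\begin{equation}\label{alpha}
\alpha\leq\min\left\{\frac{1}{4},1-D\right\},\qquad \theta^{2}+4b\alpha\leq\theta_{1}^{2},\qquad 4b\alpha\leq\frac{(1-\theta_{1})^{2}}{32}.
\end{equation}
It suffices to prove $\PP_{\by}(\alpha_{n}>\alpha)\to0$.

\subsection{Distribution of the Answers}
We use Gaussian conditioning, as in the analysis of AMP~\cite{Bolthausen14,Bayati11}. Given $\bx$ and $\by$, the density of $\bA$ is proportional to
\[
\exp\left\{-\frac{\|\bA\|_{\mathrm{F}}^{2}}{2}-\frac{\|\by-k^{-1/2}\bA\bx\|^{2}}{2\sigma^{2}}\right\}.
\]
After step $j$ we have $\bA=\bP_{\cU_{j}}\bA+\bs{B}$, with $\bs{B}=\bP_{\cU_{j}}^{\perp}\bA\bP_{\cV_{j}}^{\perp}$. Each answer is a linear function of $\bA$ selected on the basis of earlier answers. By induction, the density of $\bs{B}$ given $\bx$ and the answers is proportional to $\exp\{-\|\bs{B}\|_{\mathrm{F}}^{2}/2-\|\bs{B}\bx\|^{2}/(2k\sigma^{2})\}$. In an orthonormal basis of $\cU_{j}^{\perp}$, its rows are thus independent centered Gaussian vectors with covariance
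\[
\bs{\Sigma}_{j}=\bP_{\cV_{j}}^{\perp}-\frac{\bx_{j}^{\perp}(\bx_{j}^{\perp})^{\tr}}{k(c-\alpha_{j})},\qquad \bx_{j}^{\perp}=\bP_{\cV_{j}}^{\perp}\bx.
\]

In a column step, let $a_{j}=\bs{q}_{j}^{\tr}\bx/\sqrt{k}$, so that $\alpha_{j}=\alpha_{j-1}+a_{j}^{2}$. Given $\bx$ and the past,
\begin{equation}\label{p_law}
\bs{p}_{j}\sim\mathcal{N}\left(\bs{0},(1-\beta_{j})\bP_{\cU_{j-1}}^{\perp}\right),\qquad \beta_{j}=\frac{a_{j}^{2}}{c-\alpha_{j-1}}<1.
\end{equation}
Given $\bs{p}_{j}$ as well, the density of $\bs{v}_{j}$ on $\cV_{j}^{\perp}$ is proportional to $\exp\{-\|\bs{v}\|^{2}/2-(a_{j}\|\bs{p}_{j}\|+\bs{v}^{\tr}\bx/\sqrt{k})^{2}/(2\sigma^{2})\}$. In all three types of step, the conditional law is therefore $\bs{v}_{j}\sim\mathcal{N}(m_{j}\bx_{j}^{\perp},\bs{\Sigma}_{j})$, where
\begin{equation}\label{means}
m_{0}=\frac{\|\by\|}{c\sqrt{k}},\qquad m_{j}=0\ \text{(row step)},\qquad m_{j}=-\frac{a_{j}\|\bs{p}_{j}\|}{\sqrt{k}(c-\alpha_{j})}\ \text{(column step)}.
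\end{equation}

Call a column step \emph{regular} if $X_{j}=\|\bs{p}_{j}\|^{2}/(1-\beta_{j})\sim\chi_{M-j}^{2}$ satisfies $|X_{j}-(M-j)|\leq M^{2/3}$. By (\ref{chi}) and $n=o(M)$, all column steps are regular with probability tending to one. Let $\mathcal{B}_{j}$ be the event that $\alpha_{j-1}\leq\alpha<\alpha_{j}$ and all column steps before step $j$ are regular. It depends only on $\bx$ and the answers before step $j$. We need to show $\sum_{j=1}^{n}\PP_{\by}(\mathcal{B}_{j})\to0$.

On $\mathcal{B}_{j}$, for $i<j$ we have $c-\alpha_{i}\geq3/4$, and the column steps satisfy $\|\bs{p}_{i}\|^{2}\leq2M$ and $\sum_{i<j}a_{i}^{2}\leq\alpha$. Hence
\begin{equation}\label{sums}
\sum_{i<j}\beta_{i}\leq2\alpha\leq\frac{1}{2},\qquad \sum_{i<j}m_{i}^{2}\leq\theta^{2}\tau^{2}+\frac{4\alpha M}{k}\leq\theta_{1}^{2}\tau^{2},
\end{equation}
where the first sum runs over column steps. Round each $m_{i}$ toward zero to a multiple $\tilde{m}_{i}$ of $k^{-1/2}$. Then $\sqrt{k}\tilde{\bs{m}}$ is an integer vector of dimension at most $n$ and squared norm at most $2kL$. For each $\lambda>0$, the number of such vectors is at most $e^{2\lambda kL}(\sum_{l\in\mathbb{Z}}e^{-\lambda l^{2}})^{n}$. It is therefore $e^{o(kL)}$.

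\subsection{Imitation from the AWGN Channel}
Fix $j$ and a possible value of $\tilde{\bs{m}}$. Define a law $\tilde{\PP}$ under which $\bx$ is uniform and the procedure receives, for $i<j$, the answers
\[
\bs{p}_{i}\sim\mathcal{N}(\bs{0},\bP_{\cU_{i-1}}^{\perp}),\qquad \bs{v}_{i}=\bP_{\cV_{i}}^{\perp}(\tilde{m}_{i}\bx+\bs{\omega}_{i}).
\]
Both are generated with fresh standard Gaussian noise. An orthogonal transformation in the index $i$ turns the vectors $\tilde{m}_{i}\bx+\bs{\omega}_{i}$ into one vector $\|\tilde{\bs{m}}\|\bx+\bs{\omega}$ and independent noise. Since $\|\tilde{\bs{m}}\|\leq\theta_{1}\tau$, Lemma~\ref{lem_AWGN} gives
\begin{equation}\label{imitation}
\tilde{\PP}(\alpha_{j}>\alpha)\leq\exp\left[-\left\{\frac{\alpha(1-\theta_{1})^{2}}{16}-o(1)\right\}kL\right].
\end{equation}

We bound the likelihood ratio of $\PP_{\by}$ to $\tilde{\PP}$, for $\bx$ and the answers before step $j$, on the part of $\mathcal{B}_{j}$ where the rounded vector equals $\tilde{\bs{m}}$. By (\ref{p_law}), the answer $\bs{p}_{i}$ contributes to its logarithm the amount
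\[
-\frac{M-i}{2}\log(1-\beta_{i})-\frac{\beta_{i}X_{i}}{2}\leq\frac{M\beta_{i}^{2}+M^{2/3}\beta_{i}}{2},
\]
because $-\log(1-\beta)\leq\beta+\beta^{2}$ on $[0,1/2]$. By (\ref{sums}), these contributions sum to at most $2\alpha^{2}M+M^{2/3}$.

The two conditional laws of $\bs{v}_{i}$ differ only along $\bx_{i}^{\perp}$. In this direction their variances are $s=\sigma^{2}/(c-\alpha_{i})$ and $1$. The difference $\Delta$ of their means satisfies $\Delta^{2}=(m_{i}-\tilde{m}_{i})^{2}k(1-\alpha_{i})\leq1-\alpha_{i}$. Since $1-s=(1-\alpha_{i})/(c-\alpha_{i})$, the supremum of the ratio of the two densities is
\[
s^{-1/2}\exp\left\{\frac{\Delta^{2}}{2(1-s)}\right\}\leq(1+\sigma^{-2})^{1/2}e^{c/2}.
\]
By (\ref{T_condition}), the product of at most $n$ such factors is $e^{o(M)}$.

The whole likelihood ratio is thus at most $\exp[\{4b\alpha^{2}+o(1)\}kL]$. Multiply it by (\ref{imitation}), sum over $\tilde{\bs{m}}$ and $j$, and use (\ref{alpha}). This gives
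\[
\sum_{j=1}^{n}\PP_{\by}(\mathcal{B}_{j})\leq\exp\left[-\left\{\frac{\alpha(1-\theta_{1})^{2}}{32}-o(1)\right\}kL\right]\to0.
\]
All estimates are uniform in $\by$ and in the procedure.

\section{Proof of Lemma~\ref{lem_cleanup}}\label{app_cleanup}
There are constants $0<\lambda<\Lambda$ such that, with probability at least $1-e^{-E_{\mathrm{fl}}kL}$,
\begin{equation}\label{RIP}
\|\bw\|^{2}\leq\Lambda\sigma^{2}M,\qquad
\lambda M\|\bs{v}\|^{2}\leq\|\bA\bs{v}\|^{2}\leq\Lambda M\|\bs{v}\|^{2}\quad\text{for all $3k$-sparse $\bs{v}$}.
\end{equation}
The upper bounds follow from (\ref{opnorm}) and a union bound when $\Lambda$ is large. For the lower bound, take a $\sqrt{\lambda/\Lambda}$-net of the unit sphere on each support of size $3k$. There are $e^{3kL+\mathcal{O}(k)}$ points in total. By (\ref{chi}), each violates $\|\bA\bs{v}\|^{2}\geq4\lambda M$ with probability at most $(4e\lambda)^{M/2}$. For small $\lambda$ the union bound is as small as required, and the triangle inequality extends the lower bound from the nets to the spheres.

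Put $\kappa=\lambda/\Lambda$ and $D=\kappa^{2}/16$. Assume (\ref{RIP}) and $\|\bz-\bx\|^{2}<Dk$. Round $\bz$ to the nearest binary vector $\bar{\bz}$. Then $\bh=\bx-\bar{\bz}$ has $s\leq4Dk=\kappa^{2}k/4$ non-zero elements, and $\|\bh\|\leq\sqrt{k}$. We estimate $\bh$ by iterative hard thresholding with enlarged sparsity, following Jain, Tewari, and Kar~\cite{Jain14}. Starting from $\bh^{0}=\bs{0}$, let $\bh^{t+1}$ keep the $k$ elements of largest magnitude of
\[
\bs{g}=\bh^{t}+\frac{\sqrt{k}}{\Lambda M}\bA^{\tr}\bs{r}(\bar{\bz}+\bh^{t})
=\bh+\left(\bs{I}_{N}-\frac{\bA^{\tr}\bA}{\Lambda M}\right)(\bh^{t}-\bh)+\frac{\sqrt{k}}{\Lambda M}\bA^{\tr}\bw.
\]

Let $\cJ$ be the union of the kept positions and the support of $\bh$. Together with the support of $\bh^{t}$ it has at most $3k$ elements, so (\ref{RIP}) yields
\[
\|(\bs{g}-\bh)_{\cJ}\|\leq(1-\kappa)\|\bh^{t}-\bh\|+\sigma\sqrt{k}.
\]
Thresholding discards the $|\cJ|-k\leq s$ smallest elements of $\bs{g}_{\cJ}$, while $(\bs{g}-\bh)_{\cJ}$ agrees with $\bs{g}_{\cJ}$ in $|\cJ|-s$ positions. Comparing mean squares gives
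\[
\|(\bs{g}-\bh^{t+1})_{\cJ}\|^{2}\leq\frac{|\cJ|-k}{|\cJ|-s}\|(\bs{g}-\bh)_{\cJ}\|^{2}\leq\frac{s}{k}\|(\bs{g}-\bh)_{\cJ}\|^{2}.
\]
Consequently,
\[
\|\bh^{t+1}-\bh\|\leq(1+\kappa/2)\|(\bs{g}-\bh)_{\cJ}\|\leq(1-\kappa/2)\|\bh^{t}-\bh\|+2\sigma\sqrt{k}.
\]
After $\mathcal{O}(\log k)$ iterations, $\|\bar{\bz}+\bh^{t}-\bx\|\leq1/4+4\sigma\sqrt{k}/\kappa<1/2$ for large $N$. The procedure outputs the indicator vector of the $k$ largest elements of $\bar{\bz}+\bh^{t}$, which is then $\bx$.

\end{document}
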